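# Semi-Supervised AUC Optimization at the Minimax Rate: A Cube-Root Law for Positive-Unlabeled Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the ROC curve (AUC) can be optimized from positive and unlabeled (PU) data, with or without additional negative data. However, the existing distribution-free guarantees are of order $n^{-1/2}$, no matter how well the two classes can be ranked. In this paper, we determine how the minimax excess error depends on the best-in-class ranking error $\tau$, jointly with the three sample sizes and the class prior. For $n$ positive and $n$ unlabeled samples, a fixed prior, and model complexity $V\le n$, the rate is
$$\frac Vn+\min\Big\{\Big(\frac{\tau V}{n}\Big)^{1/3},\ \sqrt{\frac Vn}\Big\},$$
whereas the supervised rate is $V/n+\sqrt{\tau V/n}$. We first give a method that attains the rate without knowing $\tau$ or the prior. We then prove lower bounds that match up to universal constants for proper learning of large finite classes, and up to logarithms for linear models. Finally, we show that minimizing the unbiased PU estimator of the AUC error can be polynomially slower.

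## 1 Introduction

The AUC is a common criterion when classes are imbalanced, and in many such problems labels of one class are hard to obtain. Sakai et al. (2018) showed that the AUC risk can be estimated without bias from PU data. They combined this estimator with the supervised one and proved generalization error bounds of order $n_P^{-1/2}+n_N^{-1/2}+n_U^{-1/2}$ in the numbers of positive, negative and unlabeled samples. Later work removed the need to know the class prior and covered other forms of weak supervision, at the same square-root rate (Xie and Li, 2018; Xie et al., 2024).

On the other hand, supervised learning is faster when the model fits well. If the best risk in the model is $\tau$, the excess risk is of order $1/n+\sqrt{\tau/n}$, up to complexity and logarithmic factors (Vapnik, 1998; Srebro et al., 2010). Since useful rankers often have an AUC close to one, it is natural to ask whether PU-AUC optimization enjoys the same speed-up.

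In this paper, we show that there is a speed-up, but with a different exponent. We first propose to minimize an *optimistic* risk, namely the smallest AUC risk over all mixture models compatible with the data. We prove bounds for it that reach order $1/n$, up to logarithms, and contain the term $(\tau/n)^{1/3}$. They need no distributional assumption. In the setting of Sakai et al. (2018), the resulting guarantee is never worse than theirs by more than a constant factor, and it is polynomially better when $\tau$ is small.

We then prove a matching lower bound for all sample sizes, priors and values of $\tau$. The cube root is therefore a property of the problem. For a fixed prior, unlabeled data replace negative data at no loss in rate when $\tau=0$ and when $\tau$ is a constant, but in between they can be polynomially less informative.

## 2 Preliminary

We first fix the setting and recall the existing bounds.

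Let $P$ and $N$ be the distributions of the positive and negative classes. Let $U=\theta_PP+\theta_NN$, where $\theta_P=1-\theta_N\in(0,1)$. For each $Q\in\{P,N,U\}$, we observe $n_Q$ i.i.d. samples from $Q$, with empirical distribution $\widehat Q$. The three samples are independent. One of them may be empty, and $n_N=0$ is the PU setting. From now on, $n:=n_P+n_N+n_U$.

We write $Q(h)=\int h\,dQ$. The letter $C$ and the symbols $\lesssim$, $\asymp$ refer to universal constants. We assume that the suprema and estimators below are measurable.

A *loss* is a non-increasing function $\ell:\mathbb R\to[0,1]$ with $\ell(0)\ge1/2$. It is *symmetric* if $\ell(t)+\ell(-t)=1$ for all $t$. For a class $\mathcal G$ of real-valued scoring functions, define
$$R(\mu,\nu;g):=\iint\ell(g(x)-g(x'))\,d\mu(x)\,d\nu(x'),\qquad R(g):=R(P,N;g),\qquad \tau:=\inf_{g\in\mathcal G}R(g).$$
The zero-one loss $\ell_{0\text{-}1}(t)=(1-\operatorname{sign}t)/2$ is symmetric. Its risk is the AUC error $I(g)=1-\mathrm{AUC}(g)$, with ties counted as one half.

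Sakai et al. (2018, Theorems 1 and 2) consider a known prior and the class
$$\mathcal G_{\rm B}:=\{x\mapsto w^\top\phi(x):\|w\|\le C_w\},\qquad \sup_x\|\phi(x)\|\le C_\phi .$$
They use an $L$-Lipschitz surrogate $\ell_0\ge\ell_{0\text{-}1}$ bounded by $C_\ell$. Put $\Lambda:=LC_wC_\phi$. They bound $I(g)$ by an unbiased estimate of the $\ell_0$-risk plus a confidence term. Up to constants, this term is $C_\ell\Lambda+\sqrt{\log(2/\delta)}$ times a convex combination of
$$\frac1{\sqrt{n_P}}+\frac1{\sqrt{n_N}},\qquad \frac1{\theta_N}\Big(\frac1{\sqrt{n_P}}+\frac1{\sqrt{n_U}}\Big),\qquad \frac1{\theta_P}\Big(\frac1{\sqrt{n_N}}+\frac1{\sqrt{n_U}}\Big).\tag{1}$$

To cover this setting, we use two further losses. The first is $\ell_{\rm R}(t):=\min\{1,(1-Lt)_+\}^2$. The second, $\ell_{\rm J}$, is the symmetric loss that equals $(1-Lt)_+^2/2$ for $t\ge0$. The $\ell_{\rm J}$-risk of $g$ is its AUC error after independent uniform noise on $[0,1/L]$ is added to each score. Both $\sqrt{\ell_{\rm R}}$ and $\sqrt{\ell_{\rm J}}$ are $L$-Lipschitz. Since $\ell_0\ge1$ on $(-\infty,0]$ by continuity, we have
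$$\max\{\ell_{0\text{-}1},\ell_{\rm J}\}\le\ell_{\rm R}\le\ell_0.\tag{2}$$

## 3 Proposed Method

In this section, we construct confidence sets for the three distributions and use them to define the optimistic risk.

### 3.1 Confidence Sets

We compare distributions through the test functions
$$\begin{aligned}\mathcal H_0&:=\{\ell(t-g(\cdot)),\ \ell(g(\cdot)-t):g\in\mathcal G,\ t\in\mathbb R\},\\ \mathcal H&:=\mathcal H_0\cup\{h\cdot(1-2h')_+^2:h,h'\in\mathcal H_0\}.\end{aligned}$$
For the zero-one loss, the factor $(1-2h')_+^2$ indicates that a second scoring function lies below, or above, a threshold.

Let $\mathcal N(\alpha,m)$ be the sup-norm $\alpha$-covering number of $\{\sqrt h:h\in\mathcal H\}$ on $m$ points, maximized over the points. Fix $\delta\in(0,1)$ and let $V(m)$ be any number with
$$V(m)\ge C_0\big(J(m)^2+\log(2m/\delta)\big),\qquad J(m):=\sum_{k=0}^{\lceil\log_2m\rceil}2^{-k}\sqrt{\log\mathcal N(2^{-k},2m)},$$
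where $C_0\ge2$ is a sufficiently large universal constant. Put
$$\varepsilon_Q:=V(n_Q)/n_Q .$$
The next lemma is proved in Appendix A.

**Lemma 1.** *With probability at least $1-\delta$, every nonempty sample satisfies*
$$\sup_{h\in\mathcal H}\Big|\sqrt{Q(h)}-\sqrt{\widehat Q(h)}\Big|\le\tfrac12\sqrt{\varepsilon_Q}.\tag{3}$$
*Moreover, $V$ can be chosen as follows.*

*(i) For the zero-one loss and $|\mathcal G|=M$: $V(m)\lesssim\log(2Mm/\delta)$.*

*(ii) For the zero-one loss and a linear model with $b$ basis functions: $V(m)\lesssim b\log(2m)+\log(1/\delta)$.*

*(iii) For $\ell_{\rm R}$ or $\ell_{\rm J}$ and $\mathcal G_{\rm B}$: $V(m)\lesssim(1+\Lambda^2)\log^3((2+\Lambda)m)+\log(1/\delta)$.*

### 3.2 PU and Semi-Supervised AUC Optimization

A *candidate* consists of two probability distributions $P',N'$ and a prior $\theta'_P=1-\theta'_N\in[0,1]$. It defines $U':=\theta'_PP'+\theta'_NN'$ and $R'(g):=R(P',N';g)$.

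Let $\mathcal C$ be the set of candidates for which (3) holds with $Q'$ in place of $Q$, for every nonempty sample. If the prior is known, we also require $\theta'_P=\theta_P$. We define the *optimistic AUC risk* as
$$\underline R(g):=\inf_{\mathcal C}R'(g).$$
The method returns any $\widehat g\in\mathcal G$ with
$$\underline R(\widehat g)<\inf_{g\in\mathcal G}\underline R(g)+1/n.\tag{4}$$
If $\mathcal C$ is empty, the output is arbitrary.

The same definition covers PU and semi-supervised learning, and it has no combination parameter. In the PU case, $N'$ is constrained only through $U'$ and by being a probability distribution. Its non-negativity is what makes the faster rates possible.

### 3.3 Discussion about Related Work

For symmetric losses, the risk of ranking $P$ against $U$ is an increasing affine function of $R$, so the prior is not needed for consistency (Menon et al., 2015; Xie and Li, 2018; Charoenphakdee et al., 2019). We use the underlying identity $R(\mu,\mu;g)=1/2$. The bounds closest to ours are those of Sakai et al. (2018) and Xie et al. (2024), whose confidence terms do not decrease with $\tau$. Kumagai et al. (2026) extend PU risk rewriting to the partial AUC, which is a different criterion.

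For PU *classification*, a rate of nearly $1/n$ is known in the realizable case (Liu et al., 2002). Mansouri and Ben-David (2025) give lower bounds for the realizable and agnostic cases, and Coudray et al. (2023) obtain fast rates under Massart noise. Blanchard et al. (2010) treat Neyman–Pearson classification from PU data. For supervised ranking, Clémençon et al. (2008) obtain fast rates under noise conditions. To our knowledge, the dependence on $\tau$ of the minimax rate for PU or semi-supervised AUC optimization has not been determined before.

Several of our tools are borrowed. Lemma 1 is a relative deviation bound of the kind developed by Vapnik (1998) and Srebro et al. (2010). Kiryo et al. (2017) exploited non-negativity in PU risk estimation. Optimism over a confidence set of models is standard in sequential learning (Jaksch et al., 2010). Our lower bound follows Assouad's method (Yu, 1997), and it hides a few negative points among many positive ones, as does the claw number of Mansouri and Ben-David (2025).

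## 4 Theoretical Analyses

In this section, we state the upper bounds and then show that they cannot be improved in the minimax sense.

### 4.1 Generalization Error Bounds

To each pair of samples we attach two quantities:

| pair $j$ | $e_j$ | $v_j$ |
|---|---|---|
| PN | $\varepsilon_P+\varepsilon_N$ | $0$ |
| PU | $(\varepsilon_P+\varepsilon_U)/\theta_N$ | $\theta_P(\theta_P\varepsilon_P+\varepsilon_U)/\theta_N^2$ |
| NU | $(\varepsilon_N+\varepsilon_U)/\theta_P$ | $\theta_N(\theta_N\varepsilon_N+\varepsilon_U)/\theta_P^2$ |

Here $v_j$ measures the noise created by subtracting one class from the unlabeled data. Let $\Gamma(\tau,v):=\min\{(\tau v)^{1/3},\sqrt v\}$ and
$$r(y,\tau):=\min\Big\{1,\ \min_j\big[e_j+\sqrt{ye_j}+\Gamma(\tau,v_j)\big]\Big\},\qquad r(\tau):=r(\tau,\tau),\tag{5}$$
where $j$ ranges over the pairs of nonempty samples. The next three results are proved in Appendix B.

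**Theorem 2.** *Suppose that the prior is known. With probability at least $1-\delta$, for all $g\in\mathcal G$,*
$$\underline R(g)\le R(g)\le\underline R(g)+C\,r(\underline R(g),\tau).$$

**Theorem 3.** *Suppose that the prior is known or that the loss is symmetric. With probability at least $1-\delta$,*
$$R(\widehat g)\le\tau+C\,r(\tau).$$

In particular, Theorem 3 bounds the excess AUC error without knowledge of the prior. For the setting of Sakai et al. (2018), we obtain the following dimension-free statement.

**Corollary 4.** *Let $\tau_0$ be the infimum of the $\ell_0$-risk over $\mathcal G_{\rm B}$. Let $V$ be as in Lemma 1(iii), and let $\omega$ be the smallest quantity in (1). If the prior is known, there is a learner with output in $\mathcal G_{\rm B}$ such that, with probability at least $1-2\delta$,*
$$I(\widehat g)\le\tau_0+C\min\Big\{r(\tau_0),\ \big(\Lambda+\sqrt{\log(2/\delta)}\big)\,\omega\Big\}.$$
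*If the prior is unknown, the output of (4) for $\ell_{\rm J}$, with uniform noise added to its scores, has AUC error at most $\tau_0+Cr(\tau_0)$ with probability at least $1-\delta$.*

Up to a constant, the second term in the minimum is no larger than the confidence term of Sakai et al. (2018) under the best combination parameter. The first term is the improvement.

To see its size, fix the prior and suppose that two samples are available, each with $\varepsilon_Q=\varepsilon\le1$. Then $r(\tau)$ has the following orders:

| range of $\tau$ | PU data | PN data |
|---|---|---|
| $[0,\varepsilon^2]$ | $\varepsilon$ | $\varepsilon$ |
| $[\varepsilon^2,\varepsilon]$ | $(\tau\varepsilon)^{1/3}$ | $\varepsilon$ |
| $[\varepsilon,\sqrt\varepsilon]$ | $(\tau\varepsilon)^{1/3}$ | $\sqrt{\tau\varepsilon}$ |
| $[\sqrt\varepsilon,1]$ | $\sqrt\varepsilon$ | $\sqrt{\tau\varepsilon}$ |

Up to logarithms, the earlier bounds give $\sqrt\varepsilon$ in every entry.

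The cube root arises as follows. A scoring function with error $\tau$ places all but $O(\tau/s)$ of the negative mass in a region of positive mass at most $s$. Within that region, subtracting the positive class costs only $O(\sqrt{vs})$. Balancing the two terms gives $(\tau v)^{1/3}$.

### 4.2 Minimax Lower Bounds

For an integer $D\ge1$, let $r_D$ be the rate (5) computed with $\varepsilon_Q=D/n_Q$. The following theorem is proved in Appendix C.

**Theorem 5.** *Fix $D$, the sample sizes, $\theta_P\in(0,1)$, and a number $\tau\in[0,1]$. Consider the following kinds of problem:*

*(i) the zero-one loss, $|\mathcal G|=2^D$, and learners with output in $\mathcal G$;*

*(ii) the zero-one loss, a linear model with $2D+1$ basis functions, and learners with arbitrary output;*

*(iii) the loss $\ell_{\rm J}$, a class $\mathcal G_{\rm B}$ with any given $L,C_w,C_\phi$ such that $\Lambda^2\ge D+4$, and learners with arbitrary output.*

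*For each kind there is a class $\mathcal G$ with the following property. For every possibly randomized learner, even one that knows $\theta_P$ and $\tau$, there are $P,N$ with $\min_{\mathcal G}R\le\tau$ and*
$$\mathbb E\,R(\widehat g)-\min_{g\in\mathcal G}R(g)\gtrsim r_D(\tau).$$

Theorem 3 with $\delta=1/n$ bounds the expected excess risk by $Cr(\tau)$, since $r(\tau)\ge1/n$. Multiplying all $\varepsilon_Q$ by $A\ge1$ multiplies $r$ by at most $A$. Hence, in case (i) with $2^D\ge n$, the minimax excess risk of the worst class is of order exactly $r_D(\tau)$. In cases (ii) and (iii), taking $D\asymp\Lambda^2$ in the latter, the bounds match up to logarithms. Knowing the prior therefore does not change these rates.

The rate also tells us when negative labels are worth collecting. Fix $D$ and the prior, and let $n_N\le n_P=n_U=m$. If $\tau=0$ or $\tau$ is a constant, negative samples do not change the order of $r_D$. If $\tau=1/m$, they start to help at $n_N\asymp m^{2/3}$, and they reduce the rate from $m^{-2/3}$ to $m^{-1}$ at $n_N=m$.

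### 4.3 Limitation of Unbiased Risk Minimization

One may ask whether a sharper analysis of the existing estimator would give Theorem 3. For the zero-one loss, the unbiased PU-AUC estimator is $(R(\widehat P,\widehat U;g)-\theta_P/2)/\theta_N$. Appendix D shows that it is not sufficient.

**Proposition 6.** *Let $\theta_P=1/2$, $n_P=n_U=m$ and $n_N=0$. There is a class of two scoring functions and, for every large $m$, a distribution with $\tau=0$ on which the minimizer of this estimator has AUC error $m^{-1/2}$ with probability at least $0.1$.*

On the same problem, Theorem 3 gives error $O(\log(m/\delta)/m)$.

## 5 Conclusions

In this paper, we determined the minimax rate of PU and semi-supervised AUC optimization as a function of the best-in-class error, the sample sizes and the class prior. The rate contains a cube-root term that is absent in supervised learning, and an optimistic risk minimizer attains it. Our results are statistical: we do not give an efficient algorithm for (4). Finding one, and closing the logarithmic gaps for linear models, remain open.

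## Appendix A. Proof of the Relative Deviation Bound

Here we prove Lemma 1. Consider one sample, of size $m$, and an independent copy with empirical distribution $\widehat Q_2$.

**Symmetrization.** For a fixed $h$ with $Q(h)>0$,
$$\mathbb E\Big(\sqrt{\widehat Q_2(h)}-\sqrt{Q(h)}\Big)^2\le\frac{\mathbb E(\widehat Q_2(h)-Q(h))^2}{Q(h)}\le\frac1m .$$
The left side is zero if $Q(h)=0$. Conditioning on the first sample and applying Chebyshev's inequality to the second gives
$$\Pr\Big[\sup_h\Big|\sqrt{Q(h)}-\sqrt{\widehat Q(h)}\Big|>\tfrac{z+\sqrt2}{\sqrt m}\Big]\le2\Pr\Big[\sup_h\Big|\sqrt{\widehat Q(h)}-\sqrt{\widehat Q_2(h)}\Big|>\tfrac z{\sqrt m}\Big].\tag{6}$$

Condition on the $2m$ points, and swap points $i$ and $m+i$ according to independent random signs $\sigma_i$. Represent $h$ by the vector $a=(\sqrt{h(x_i)})_{i\le2m}$. The difference inside the right side of (6), multiplied by $\sqrt m$, is at most
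$$\min\{\|a\|_2,\ |Y_a|/\|a\|_2\},\qquad Y_a:=\sum_{i=1}^m\sigma_i(a_i^2-a_{m+i}^2).$$
Vectors with $\|a\|_2\le1$ contribute at most one. The others lie in at most $m$ dyadic shells $\rho/2<\|a\|_2\le\rho$.

**Chaining.** Fix a shell. If $\|a\|_2,\|a'\|_2\le\rho$, the coefficient vector of $Y_a-Y_{a'}$ has Euclidean norm at most $2\sqrt2\rho\|a-a'\|_\infty$.

For $0\le k\le k_0:=\lceil\log_2m\rceil$, take a $2^{1-k}$-net of the vectors in the shell, consisting of at most $\mathcal N(2^{-k},2m)$ of these vectors. Let $\pi_ka$ be the net point nearest to $a$, and let $\pi_{-1}a=0$. Then $\|\pi_ka-\pi_{k-1}a\|_\infty\le6\cdot2^{-k}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/(6m)$,
$$|Y_{\pi_ka}-Y_{\pi_{k-1}a}|\lesssim\rho\,2^{-k}\sqrt{\log\mathcal N(2^{-k},2m)+k+\log(2m/\delta)}$$
for all $a$ and $k$. By the Cauchy–Schwarz inequality, $|Y_a-Y_{\pi_{k_0}a}|\le6\rho$. Summing these bounds gives
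$$|Y_a|\lesssim\rho\big(J(m)+\sqrt{\log(2m/\delta)}\big).$$
A union bound over the shells, together with (6), shows that (3) fails with probability at most $\delta/3$ when $C_0$ is large. A union bound over the three samples proves the first claim.

**The three cases.** The map $(a,a')\mapsto a(1-2a'^2)_+$ on $[0,1]^2$ is $1$-Lipschitz in $a$ and $3$-Lipschitz in $a'$. Thus an $\alpha/4$-cover of $\sqrt{\mathcal H_0}$ of size $K$ gives an $\alpha$-cover of $\sqrt{\mathcal H}$ of size at most $K+K^2$.

In case (i), $\mathcal H_0$ has at most $2M(4m+1)$ restrictions to $2m$ points. In case (ii), each restriction is determined by an open and a closed affine halfspace in $\mathbb R^b$. By Sauer's lemma, the logarithm of their number is $O(b\log(2m))$.

In case (iii), we use Theorem 4 of Zhang (2002): on any $m'$ points, $\mathcal G_{\rm B}$ has a sup-norm $\gamma$-cover whose size has binary logarithm at most
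$$36(C_wC_\phi/\gamma)^2\log_2\big(2\lceil4C_wC_\phi/\gamma+2\rceil m'+1\big).$$
Take $m'=2m$ and $\gamma=\alpha/(8L)$. Both losses are constant on each side of $[-1/L,1/L]$, so we may restrict thresholds to $|t|\le C_wC_\phi+1/L$ and cover them by a $\gamma$-grid. Since $\sqrt\ell$ is $L$-Lipschitz,
$$\log\mathcal N(\alpha,2m)\lesssim(1+\Lambda^2)\,\alpha^{-2}\log((2+\Lambda)m)\qquad\text{for }1/(2m)\le\alpha\le1.$$
Substituting these estimates into $J(m)$ completes the proof. ∎

## Appendix B. Proof of Generalization Error Bounds

We work on the event (3), on which the true model belongs to $\mathcal C$. The proofs of Theorems 2 and 3 are then deterministic, and they remain valid for any subset of $\mathcal C$ that contains the true model.

By continuity of the bounds, we may replace $\tau$ by an arbitrary larger number. We therefore assume that $\tau>0$ and fix $g^*\in\mathcal G$ with $R(g^*)\le\tau$.

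Let $\overline{\mathcal H}$ be the set of mixtures $\int h_t\,d\pi(t)$, with $h_t\in\mathcal H$ and $\pi$ a probability measure. Fix a candidate in $\mathcal C$. By (3) and the triangle inequality in $L^2(\pi)$, for every nonempty sample and every $h\in\overline{\mathcal H}$,
$$\big|\sqrt{Q(h)}-\sqrt{Q'(h)}\big|\le\sqrt{\varepsilon_Q},\qquad |Q(h)-Q'(h)|\le2\sqrt{\varepsilon_QQ(h)}+\varepsilon_Q.\tag{7}$$

Since $R\le1$, it suffices to prove the bound for each pair in (5). Integrating $\ell(g(x)-g(x'))$ over either argument gives a member of $\overline{\mathcal H}$. For the PN pair, two applications of (7) therefore give
$$\sqrt{R(g)}\le\sqrt{R'(g)}+\sqrt{\varepsilon_P}+\sqrt{\varepsilon_N}.\tag{8}$$
The NU pair reduces to the PU pair by exchanging the classes and replacing $\mathcal G$ with $-\mathcal G$, which leaves $\mathcal H$ unchanged.

For the PU pair, write $e=e_{\rm PU}$, $v=v_{\rm PU}$ and $\Gamma=\Gamma(\tau,v)$. Define the signed measure
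$$\widetilde N:=\frac{U'-\theta_PP'}{\theta_N}=(1-\lambda)N'+\lambda P',\qquad\lambda:=1-\frac{\theta'_N}{\theta_N}\le1 .$$
Also define
$$h_g(x'):=\int\ell(g(x)-g(x'))\,dP'(x),\qquad X_g:=N(h_g).$$
Then $N'(h_g)=R'(g)$. Since $X_g=R(P',N;g)$, inequality (7) gives
$$\big|\sqrt{X_g}-\sqrt{R(g)}\big|\le\sqrt e.\tag{9}$$

We will use the following implication, valid for $y,z\ge0$:
$$X_g\le y+2\sqrt{eX_g}+z\quad\Longrightarrow\quad R(g)\le y+C(e+\sqrt{ye}+z).\tag{10}$$
Indeed, the hypothesis and (9) give $\sqrt{R(g)}\le2\sqrt e+\sqrt{y+e+z}$, and squaring gives the conclusion.

**Lemma 7.** *For every $h\in\overline{\mathcal H}$,*
$$|N(h)-\widetilde N(h)|\le2\sqrt{eN(h)}+e+3\sqrt{vP(h)}.$$

*Proof.* We have $\theta_N(N-\widetilde N)=(U-U')-\theta_P(P-P')$. By (7) and $U=\theta_PP+\theta_NN$,
$$\theta_N|N(h)-\widetilde N(h)|\le2\sqrt{\theta_N\varepsilon_UN(h)}+\varepsilon_U+\theta_P\varepsilon_P+2\Big(\sqrt{\theta_P\varepsilon_U}+\sqrt{\theta_P^2\varepsilon_P}\Big)\sqrt{P(h)}.$$
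The sum in parentheses is at most $\theta_N\sqrt{2v}$. Dividing by $\theta_N$ proves the lemma. ∎

The next lemma localizes the negative class. It is used only in the analysis.

**Lemma 8.** *Suppose that $\tau^2<v$, and let $s:=(\tau^2/v)^{1/3}$. There is a function $\psi$ with values in $[0,1]$ and $P(\psi)\le s$ such that, for all $g\in\mathcal G$, we have $h_g\psi\in\overline{\mathcal H}$ and*
$$X_g\le\widetilde N(h_g\psi)+2\sqrt{eX_g}+e+7\Gamma.$$

*Proof.* Since $s\in(0,1)$, there is $t$ with $P(g^*<t)\le s\le P(g^*\le t)$. Let $h':=\ell(t-g^*(\cdot))$ and $\psi:=(1-2h')_+^2$. Then $h_g\psi\in\overline{\mathcal H}$.

Where $g^*\ge t$, we have $h'\ge\ell(0)\ge1/2$ and hence $\psi=0$. Thus $P(\psi)\le s$.

Monotonicity of $\ell$ gives $\tau\ge P(g^*\le t)\,N(h')\ge sN(h')$. Since $1-\psi\le4h'$, it follows that $N(1-\psi)\le4\tau/s$.

Now write $X_g\le N(h_g\psi)+N(1-\psi)$ and apply Lemma 7 to $h_g\psi$. The claim follows because $\tau/s=\sqrt{vs}=\Gamma$. ∎

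**Proof of Theorem 2.** The first inequality holds because the true model is in $\mathcal C$.

Since the prior is known, $\widetilde N=N'$ is non-negative. We claim that
$$X_g\le R'(g)+2\sqrt{eX_g}+e+7\Gamma.$$
If $\tau^2\ge v$, then $\Gamma=\sqrt v$, and this is Lemma 7 for $h_g$. Otherwise it follows from Lemma 8 and $N'(h_g\psi)\le N'(h_g)$. By (10),
$$R(g)\le R'(g)+C\big(e+\sqrt{R'(g)e}+\Gamma\big).\tag{11}$$
Taking the infimum over $\mathcal C$ in (8), in (11), and in the NU counterpart of (11) proves the theorem. ∎

**Proof of Theorem 3.** By (4), there is a candidate in $\mathcal C$ with
$$R'(\widehat g)\le\min\{\tau,R'(g^*)\}+1/n.\tag{12}$$
Since $1/n\le\varepsilon_Q$, inequality (8) settles the PN pair. If the prior is known, (11) settles the PU pair.

It remains to treat the PU pair with a symmetric loss and an unknown prior. Write $X=X_{\widehat g}$. Symmetry gives $P'(h_g)=1/2$, so
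$$\widetilde R(g):=\widetilde N(h_g)=(1-\lambda)R'(g)+\lambda/2 .$$
Note that $(1-\lambda)/n\le1/(n\theta_N)\le e$. Lemma 7 and (9) give
$$\widetilde R(g^*)\le(\sqrt\tau+2\sqrt e)^2+3\sqrt v,\qquad \widetilde R(\widehat g)\ge X-2\sqrt{eX}-e-3\sqrt v.\tag{13}$$

*Case 1: $\tau^2\ge v$.* By (12) and $\lambda\le1$, we have $\widetilde R(\widehat g)\le\widetilde R(g^*)+e$. With (13), this gives
$$X\le\tau+2\sqrt{eX}+4\sqrt{\tau e}+6e+6\sqrt v.$$
Since $\Gamma=\sqrt v$, the result follows from (10).

*Case 2: $\tau^2<v$.* Now $\tau\le\Gamma=(\tau v)^{1/3}$. We show that $R(\widehat g)\lesssim e+\Gamma$. We may assume that $e+\Gamma\le1/4$, so that $R'(\widehat g)\le\tau+e\le1/4$. By Lemma 8 and (10) with $y=0$, it suffices to prove
$$\widetilde N(h_{\widehat g}\psi)\lesssim e+\Gamma.\tag{14}$$

Suppose first that $\lambda\ge0$. By (13), $\lambda/2\le\widetilde R(g^*)\le2\tau+8e+3\sqrt v$. Since $s\sqrt v\le\sqrt{sv}=\Gamma$, we obtain $\lambda s\lesssim e+\Gamma$. By (7), $P'(h_{\widehat g}\psi)\le2s+2e$. Hence
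$$\widetilde N(h_{\widehat g}\psi)\le R'(\widehat g)+2\lambda s+2e\lesssim e+\Gamma.$$

Suppose next that $\lambda<0$. By (13) and $X-2\sqrt{eX}\ge-e$,
$$-2e-3\sqrt v\le\widetilde R(\widehat g)=R'(\widehat g)-|\lambda|\big(\tfrac12-R'(\widehat g)\big)\le\frac{1-|\lambda|}4 .$$
Thus $|\lambda|\le3+12\sqrt v$. Dropping the negative term $\lambda P'$ and using (12), we get
$$\widetilde N(h_{\widehat g}\psi)\le(1-\lambda)R'(\widehat g)\le(4+12\sqrt v)\tau+e.$$
Finally, $\tau\sqrt v=\sqrt\tau\,\Gamma^{3/2}\le\Gamma$. This proves (14) and the theorem. ∎

**Proof of Corollary 4.** The second claim follows from Theorem 3 for $\ell_{\rm J}$, inequality (2), and the monotonicity of $r$.

For the first claim, use $\ell_{\rm R}$ and add to $\mathcal C$ the constraints
$$\sup_{h\in\mathcal H_0}|Q'(h)-\widehat Q(h)|\le\omega_Q:=C\big(\Lambda+\sqrt{\log(2/\delta)}\big)/\sqrt{n_Q}.$$
The loss is $2L$-Lipschitz. The functions $g-t$ with $|t|\le C_wC_\phi+1/L$ have Rademacher complexity at most $(2C_wC_\phi+1/L)/\sqrt{n_Q}$. By symmetrization, contraction and McDiarmid's inequality, the true model satisfies the new constraints with probability at least $1-\delta$.

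Theorem 3 therefore still applies. In addition, every remaining candidate satisfies
$$|R(g)-R'(g)|\le2\omega_P+2\min\{\omega_N,\ (\omega_U+\theta_P\omega_P)/\theta_N\}$$
for all $g$, as well as the inequality with the classes exchanged. Here $\omega_Q=\infty$ for an empty sample. With (12), this gives $R(\widehat g)\le\tau+C(\Lambda+\sqrt{\log(2/\delta)})\,\omega$. By (2), $I(\widehat g)\le R(\widehat g)$ and $\inf_{\mathcal G_{\rm B}}R\le\tau_0$, which completes the proof. ∎

## Appendix C. Proof of Minimax Lower Bounds

Here we prove Theorem 5. Set $\varepsilon_Q:=\min\{1,D/n_Q\}$, with $\varepsilon_Q=1$ for an empty sample, and include all three pairs in (5). This leaves $r_D$ unchanged, because every affected pair has $e_j\ge1$. Note that $n_Q\le D/\varepsilon_Q$. Put
$$c:=2^{-15},\qquad u:=\frac{c\,r_D(\tau)}3,\qquad\bar\tau:=\max\{\tau,u\},\qquad s:=\frac\tau{\bar\tau},\qquad\kappa:=\frac{\theta_P}{\theta_N}.$$
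Either $\bar\tau=u$ or $s=1$. We are free to exchange the classes, since negating all scores preserves each kind of problem in the theorem.

**Lemma 9.** *After possibly exchanging the classes, $u^2\le8c\bar\tau\varepsilon_N$, and at least one of the following holds:*

*(a) $u^2\le8cA$, where $A:=(\theta_N\bar\tau+\theta_Ps)\,\varepsilon_U/\theta_N^2$;*

*(b) $u^2\le8cB$, where $B:=(\kappa u+\kappa^2s)\,\varepsilon_P$.*

*Proof.* For every pair $j$, one of $e_j$, $\sqrt{\tau e_j}$ and $\Gamma(\tau,v_j)$ is at least $u/c$. The first two possibilities give $u^2\le c\bar\tau e_j$. The third gives $u^2\le cv_j$ and $u^3\le c\tau v_j$, and hence $u^2\le csv_j$. Thus
$$u^2\le c(\bar\tau e_j+sv_j)\quad\text{for every }j.\tag{15}$$

If $u^2\le8c\bar\tau\min\{\varepsilon_P,\varepsilon_N\}$, name the classes so that $\kappa\ge1$. Then $\bar\tau\le\kappa u+\kappa^2s$, and (b) holds.

Otherwise, name them so that $\varepsilon_P\le\varepsilon_N$. Then $8c\bar\tau\varepsilon_P<u^2$, and (15) for PN gives $u^2\le2c\bar\tau\varepsilon_N$. Considering $\kappa\le1$ and $\kappa>1$ separately shows that $\kappa\bar\tau\le\bar\tau+\kappa u+\kappa^2s$. So (15) for PU gives
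$$u^2\le c\big[(\bar\tau+\kappa\bar\tau+\kappa^2s)\varepsilon_P+A\big]\le c\,(2\bar\tau\varepsilon_P+2B+A).$$
If both (a) and (b) failed, the right side would be less than $5u^2/8$, a contradiction. ∎

**Construction.** Fix one of (a) and (b) that holds. Under (a), let $\zeta:=\min\{u/\kappa,\ c\varepsilon_P\}$. Under (b), let $\zeta:=u/\kappa$. In both cases,
$$\zeta^2\le8c(\zeta+s)\varepsilon_P.\tag{16}$$
In particular, $\zeta^2\le8c(\zeta+1)$, so $\zeta\le1/8$.

Let $p:=s/8+\zeta\in(0,1/4]$. Let $\beta:=\tau/8$ if $u\le\tau$, and $\beta:=0$ otherwise. Then $\beta+u\ge\bar\tau/8$.

Take $K:=2$ in case (i), and $K:=\lfloor1/(2p)\rfloor$ in cases (ii) and (iii). Always $K\ge2$ and $Kp\le1/2$. In cases (ii) and (iii), also $Kp\ge1/4$. If $\beta>0$, then $s=1$ and $K\le4$, so $K\beta\le\tau/2$ in every case.

The domain consists of two points $x_+,x_-$ and of *cells* $(i,k)\in[D]\times[K]$. For $z\in[K]^D$, call the cells $(i,z_i)$ *special* and the other cells *ordinary*. Define $P_z$ and $N_z$ on the cells as follows:

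| cell | $P_z$-mass | $N_z$-mass |
|---|---|---|
| ordinary | $p/D$ | $\beta/D$ |
| special | $s/(8D)$ | $(\beta+u)/D$ |

The remaining $P_z$-mass, which is at least $1/2$, is placed on $x_+$. The remaining $N_z$-mass is placed on $x_-$.

**Lemma 10.** *If $z$ and $z'$ differ in one coordinate, the laws of the data under $z$ and $z'$ are within total variation distance $1/8$.*

*Proof.* Let $H^2(\mu,\nu):=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. This quantity is subadditive over product measures, and $H$ bounds the total variation distance.

Passing from $z$ to $z'$ exchanges the masses of two cells. If these are $a/D$ and $a'/D$, then $H^2\le2(a-a')^2/(D\max\{a,a'\})$. By Lemma 9 and (16),
$$n_NH^2(N_z,N_{z'})\le\frac{16u^2}{\bar\tau\varepsilon_N}\le128c,\qquad n_PH^2(P_z,P_{z'})\le\frac{16\zeta^2}{(s+\zeta)\varepsilon_P}\le128c.$$

The unlabeled mass of a special cell exceeds that of an ordinary cell by $(\theta_Nu-\theta_P\zeta)/D$. Under (b), this is zero. Under (a), it lies in $[0,\theta_Nu/D]$, and so
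$$n_UH^2(U_z,U_{z'})\le\frac{16\theta_N^2u^2}{(\theta_Ps+\theta_N\bar\tau)\varepsilon_U}\le128c.$$
The total is at most $384c<1/64$. ∎

**The risk.** Order the domain by listing $x_+$, the ordinary cells, the special cells, and $x_-$. For $x$ preceding $x'$, written $x\prec x'$, let
$$W(x,x'):=P_z(x)N_z(x')-P_z(x')N_z(x)\ge0 .$$
This weight is zero for two cells of the same type. It is at least $pu/D^2$ for an ordinary and a special cell. For any symmetric loss and any scoring function $g$,
$$R(g)=R_{\min}+\sum_{x\prec x'}W(x,x')\,\ell(g(x)-g(x')),\tag{17}$$
where $R_{\min}$ does not depend on $g$.

In each case below, we exhibit $g_z\in\mathcal G$ with two properties. It has zero loss when any other point is compared with the negative $x_-$. It also has zero loss when $x_+$ or an ordinary cell is compared with a special cell.

On the cells, $N_z$ is the sum of a uniform part of mass $K\beta$ and a part of mass $u$ on the special cells. The special cells have positive mass $s/8$. Therefore
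$$R(g_z)\le K\beta+us/8\le\tau/2+\tau/8\le\tau.$$
We now draw $z$ uniformly and bound the average excess risk from below.

**Case (i).** For $y\in[2]^D$, let $g_y$ be $0$ on $x_-$, $1$ on the cells $(i,y_i)$, and $2$ elsewhere. Let $\mathcal G=\{g_y\}$.

In (17), the terms involving $x_-$ vanish. The terms between cells are non-negative and vanish for $y=z$. The terms between $x_+$ and the cells sum to
$$\tfrac12P_z(x_+)\big(\beta+u\,d(y,z)/D\big),$$
where $d$ is the Hamming distance. Hence $g_z$ is optimal in $\mathcal G$, and $R(g_y)-R(g_z)\ge u\,d(y,z)/(4D)$.

By Lemma 10, every learner misidentifies each $z_i$ with probability at least $(1-1/8)/2$. Its expected excess risk is thus at least $7u/64$.

**Cases (ii) and (iii).** In case (ii), use the feature space $\mathbb R\times(\mathbb R^2)^D$ and distinct unit vectors $\xi_1,\dots,\xi_K\in\mathbb R^2$. Map $x_\pm$ to $\pm1$ in the first coordinate, and map $(i,k)$ to $\xi_k$ in the $i$-th plane. Let $g_z$ have weight vector $(2,-\xi_{z_1},\dots,-\xi_{z_D})$. Its scores are $2$ on $x_+$, in $(-1,1]$ on ordinary cells, $-1$ on special cells, and $-2$ on $x_-$.

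In case (iii), take orthonormal vectors $\xi_0,\xi_{ik}$, and set $\phi(x_\pm)=\pm C_\phi\xi_0$ and $\phi(i,k)=C_\phi\xi_{ik}$. Let $g_z$ have weight vector $(2\xi_0-\sum_i\xi_{iz_i})/(LC_\phi)$, whose norm is $\sqrt{D+4}/(LC_\phi)\le C_w$. Its scores on the four types of point are $2/L$, $0$, $-1/L$ and $-2/L$.

In both cases, $R(g_z)=R_{\min}$. For the output $\widehat g$ of a learner and a cell $x'$, define
$$\rho(x'):=\frac1{DK}\sum_{\text{cells }x}\ell(\widehat g(x)-\widehat g(x'))\in[0,1].$$
By symmetry of $\ell$, the average of $\rho$ over the cells is $1/2$, and the losses over ordered pairs of special cells sum to $D^2/2$. Keeping only the ordinary–special terms of (17), we obtain
$$R(\widehat g)-R_{\min}\ge Kpu\Big(\frac1D\sum_{i=1}^D\rho(i,z_i)-\frac1{2K}\Big).\tag{18}$$

Fix $i$, and let $z'$ be $z$ with its $i$-th coordinate redrawn independently. By Lemma 10, generating the data from $z'$ instead of $z$ changes $\mathbb E\rho(i,z_i)$ by at most $1/8$. After this change, the data have the same marginal law as before and are independent of $z_i$. Hence
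$$\mathbb E\,\rho(i,z_i)\ge\frac1K\sum_{k=1}^K\mathbb E\,\rho(i,k)-\frac18 .$$
Averaging over $i$ and using (18), the expected excess risk is at least
$$\frac u4\Big(\frac12-\frac18-\frac14\Big)=\frac u{32}.$$

In all three cases, some $z$ has expected excess risk at least $u/32=c\,r_D(\tau)/96$. This proves Theorem 5. ∎

## Appendix D. Proof of the Limitation of Unbiased Risk Minimization

Here we prove Proposition 6. Let $P$ be uniform on $\{x_1,x_2\}$, and let $N(x_3)=1-N(x_4)=m^{-1/2}$. From the top, let $g_0$ rank the points as $x_1,x_2,x_3,x_4$, and let $g_1$ rank them as $x_3,x_2,x_1,x_4$. Then $I(g_0)=0$ and $I(g_1)=m^{-1/2}$.

Write $\widehat P_i$ and $\widehat U_i$ for the empirical masses of $x_i$. Then
$$\begin{aligned}R(\widehat P,\widehat U;g_1)-R(\widehat P,\widehat U;g_0)&=\widehat U_3+\widehat P_1\widehat U_2-\widehat P_2\widehat U_1\\&=\widehat U_3+\tfrac12(\widehat P_1-\widehat P_2)(\widehat U_1+\widehat U_2)+\tfrac12(\widehat U_2-\widehat U_1).\end{aligned}$$
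As $m\to\infty$, both $\sqrt m\,\widehat U_3$ and $\widehat U_1+\widehat U_2$ tend to $1/2$ in probability. By the central limit theorem and the independence of the samples, $\sqrt m$ times the difference converges to a normal law with mean $1/2$ and variance $1/16+1/8=3/16$.

The probability of selecting $g_1$ therefore tends to $\Phi(-2/\sqrt3)>0.12$, where $\Phi$ is the standard normal distribution function. ∎
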